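# Robust data-driven state-feedback design under several noise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-feedback design for unknown discrete-time linear systems from an input-state trajectory whose noise satisfies $r$ weighted spectral-norm bounds at once. The noise enters through a known matrix of full column rank, and stability or quadratic performance is to be certified by a common quadratic Lyapunov function. Exact conditions are known for $r=1$. We formulate a semidefinite program of polynomial size whose solutions provide such controllers for any $r$. For $r=2$, we prove that it is feasible whenever such a controller exists for bounds enlarged by the factor $1+\sqrt2\pi<5.45$, regardless of the dimensions and the weights. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a constant factor below $\pi/2$ for $r=2$, or any constant factor for $r=3$. An example shows that the usual combination of two bounds by scalar multipliers admits no finite factor.

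## I. Introduction

Finitely many noisy measurements usually leave a whole set of models unfalsified, and a reliable data-driven controller has to work for all of them. Building on the closed-loop parametrization of [1], Berberich, Koch, Scherer and Allgöwer [2] obtained sufficient conditions for stability and quadratic performance when the noise satisfies one quadratic matrix inequality (QMI). For one QMI and a common Lyapunov function, the problem has since been solved exactly through the matrix S-lemma [3], [4] and Petersen's lemma [5].

The available information often consists of several bounds. Examples are two experiments under different conditions, a noise bound together with a prior bound on the model, or one bound per sample. Combining QMIs was already proposed in [2], and the standard way to do so is to add them with scalar multipliers [6], [7]. This gives sufficient conditions. Vertex enumeration [7] and sum-of-squares hierarchies [8] can be more accurate, but their size grows rapidly. Recent work also covers Frobenius-norm bounds [9] and Minkowski sums of matrix ellipsoids [10]. In robust optimization, the loss of tractable approximations is known for independent uncertainty blocks [11] and for intersections of concentric ellipsoids of vectors [12], [13]. To our knowledge, no tractable design with a dimension-independent loss is known even for the intersection of two general QMIs.

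The present paper gives such a design and determines the numbers of bounds for which one can exist. We measure conservatism by the factor by which the noise bounds must be enlarged to make a sufficient condition necessary. In the setting of Section II, which retains the common quadratic Lyapunov function of [2]–[7], the results are as follows.

| Number of bounds | Factor of the proposed design | Impossible in polynomial time unless $\mathrm P=\mathrm{NP}$ |
|---|---|---|
| $r=1$ | $1$ (known [3]–[5]) | – |
| $r=2$ | $1+\sqrt2\pi$, and $\pi/\sqrt2$ for zero residual | any constant below $\pi/2$, even for zero residual |
| $r\ge3$ | $O(n)$ for $n$ states, and $O(\sqrt{\ln r})$ for equal left weights | any constant |

The main contributions are the second row and the impossibility result in the third. The two upper bounds in the third row adapt known techniques.

Section II describes the setting. Section III contains the design, its converse and the hardness results. Section IV compares the design with scalar multipliers, and Section V concludes.

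## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{He}(A)=A+A^\top$, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The columns of $A^\perp$ span the kernel of $A$, and $*$ denotes blocks determined by symmetry. The cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$ is denoted by $S_n$.

Consider the system
$$x_{k+1}=A_{tr}x_k+B_ww_k+B_{tr}u_k,\qquad z_k=Cx_k+D_ww_k+Du_k,$$
with $x_k\in\mathbb R^n$, $w_k\in\mathbb R^{m_w}$ and $u_k\in\mathbb R^m$. Only $A_{tr}$ and $B_{tr}$ are unknown. An experiment provides
$$X=[x_0\cdots x_{N-1}],\quad X_+=[x_1\cdots x_N],\quad U=[u_0\cdots u_{N-1}],\quad Z=\begin{bmatrix}X\\U\end{bmatrix},$$
where $X_+=A_{tr}X+B_{tr}U+B_w\hat W$ for an unknown $\hat W$. No rank condition is imposed on $Z$.

**Assumption 1.** The matrix $B_w$ has full column rank, and $\hat W\in\mathcal W_1$, where
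$$\mathcal W_\rho=\{W\mid \|L_jWH_j-V_j\|\le\rho,\ j=1,\dots,r\}\tag{1}$$
for known matrices $L_j,H_j,V_j$.

The noise model of [2] is $W^\top Q_wW+\operatorname{He}(S_w^\top W)+R_w\succeq0$ with $R_w\succ0$, and the design conditions there require $Q_w\prec0$. Completing the square turns it into (1) with $r=1$. Sample-wise bounds $\|\hat w_k\|\le\bar w$ correspond to $r=N$, $L_j=I/\bar w$, $H_j=e_j$ and $V_j=0$.

The systems consistent with the data at noise level $\rho$ form the set
$$\Sigma_\rho=\{[A\ B]\mid X_+=AX+BU+B_wW\text{ for some }W\in\mathcal W_\rho\}.$$
We call $\rho_0=\min\{\rho\mid\Sigma_\rho\neq\emptyset\}\le1$ the *residual*. The minimum is attained, since it is a distance to a finite-dimensional subspace.

Fix a performance index $P=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}$ with $R\succeq0$.

**Definition 2.** A pair $(K,\mathcal X)$ with $\mathcal X\succ0$ is *admissible* for a set $\Sigma$ if, for all $[A\ B]\in\Sigma$ and $(x,w)\ne0$,
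$$x_+^\top\mathcal Xx_+-x^\top\mathcal Xx+\begin{bmatrix}w\\z\end{bmatrix}^\top P\begin{bmatrix}w\\z\end{bmatrix}<0,\tag{2}$$
where $x_+=(A+BK)x+B_ww$ and $z=(C+DK)x+D_ww$. The data are *informative at level* $\rho$ if some pair is admissible for $\Sigma_\rho$.

Inequality (2) implies that $A+BK$ is stable and, by summation, that the closed loop has quadratic performance with index $P$ as in [2]. This includes $\mathcal H_\infty$-performance. Pure *stabilization* is obtained by deleting $w$, $z$ and the corresponding matrix blocks throughout.

## III. Data-driven state-feedback

We first express informativity as a robust linear matrix inequality (LMI). We then construct multipliers for several bounds, apply them to controller design, and show how far the resulting guarantees could be improved.

### A. Uncertain closed-loop parametrization

Fix any $W_0$ with $(X_+-B_wW_0)Z^\perp=0$. For $\Delta\in\mathbb R^{m_w\times(n+m)}$, let
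$$W(\Delta)=W_0+\Delta Z,\qquad \Phi_j(\Delta)=L_jW(\Delta)H_j-V_j,$$
$$\mathcal D_\rho=\{\Delta\mid\|\Phi_j(\Delta)\|\le\rho,\ j=1,\dots,r\}.$$
The next lemma restates the parametrization of [2] in these coordinates. Its last claim is familiar from [14].

**Lemma 3.** Let $\rho\ge\rho_0$. If $ZG=\begin{bmatrix}I\\K\end{bmatrix}$, then
$$\{A+BK\mid[A\ B]\in\Sigma_\rho\}=\{(X_+-B_wW(\Delta))G\mid\Delta\in\mathcal D_\rho\}.$$
Such a $G$ exists whenever $(K,\mathcal X)$ is admissible for $\Sigma_\rho$.

*Proof.* The equation $[A\ B]Z=X_+-B_wW$ is solvable if and only if $(X_+-B_wW)Z^\perp=0$. Since $B_w$ is injective, this means $(W-W_0)Z^\perp=0$, that is, $W=W(\Delta)$ for some $\Delta$. Every solution satisfies $A+BK=[A\ B]ZG=(X_+-B_wW)G$.

If $h^\top Z=0$, then $\Sigma_\rho$ is invariant under addition of $gh^\top$ for every $g$. By (2), the closed-loop matrices are bounded, so $h^\top\begin{bmatrix}I\\K\end{bmatrix}=0$. Hence $G$ exists. ∎

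A different choice of $W_0$ only translates $\Delta$. For symmetric $\mathcal Y$ and $M\in\mathbb R^{N\times n}$, put $\mathcal C=C\mathcal Y+DUM$ and
$$\mathcal F(\Delta)=\begin{bmatrix}\mathcal Y&*&*&*\\-S\mathcal C&-Q-\operatorname{He}(SD_w)&*&*\\(X_+-B_wW(\Delta))M&B_w&\mathcal Y&*\\R^{1/2}\mathcal C&R^{1/2}D_w&0&I\end{bmatrix}.$$
Substitute $\mathcal Y=\mathcal X^{-1}$ and $M=G\mathcal Y$ in (2) and take Schur complements. By Lemma 3, the data are informative at level $\rho\ge\rho_0$ if and only if some $\mathcal Y,M$ satisfy
$$XM=\mathcal Y,\qquad\mathcal F(\Delta)\succ0\ \text{ for all }\Delta\in\mathcal D_\rho.\tag{3}$$
The gain is then $K=UM\mathcal Y^{-1}$. Note that
$$\mathcal F(\Delta)=\mathcal F(0)+\operatorname{He}(E\Delta J),\quad E=[0\ \ 0\ \ {-B_w^\top}\ \ 0]^\top,\quad J=[ZM\ \ 0\ \ 0\ \ 0].$$
Under (3), $E$ has rank $m_w$ and $J$ has rank $n$.

We will need a uniform margin in such inequalities. Suppose an affine symmetric matrix function $\mathcal G$ is positive definite on $\mathcal D_\rho\ne\emptyset$. Then it is constant along $\mathcal N=\{\Delta\mid L_j\Delta ZH_j=0\ \forall j\}$, because $\mathcal D_\rho$ contains full lines in these directions. All sets $\mathcal D_{\rho'}$ are compact modulo $\mathcal N$. Therefore,
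$$\mathcal G\succ\varepsilon I\ \text{ on }\mathcal D_{\rho+\varepsilon}\ \text{ for some }\varepsilon>0.\tag{4}$$

### B. Multipliers for several bounds

We use the positivity certificates of Helton, Klep and McCullough [15].

**Definition 4.** A function $\mathcal G$ is *generated* by affine symmetric matrix functions $\mathcal P_1,\dots,\mathcal P_r$ if it is a finite sum of terms $T^\top\mathcal P_j(\Delta)T$ with constant matrices $T$.

Equivalently, there are block matrices $\Pi_j=[\Pi_j^{ab}]_{a,b}\succeq0$, with blocks of the size of $\mathcal G$, such that
$$\mathcal G(\Delta)=\sum_{j=1}^r\sum_{a,b}\mathcal P_j(\Delta)_{ab}\,\Pi_j^{ab}\quad\text{for all }\Delta.\tag{5}$$
Indeed, each rank-one term of $\Pi_j$ corresponds to one matrix $T$, with its rows stacked into a vector. Being generated is transitive and is preserved by sums and congruences. All generators below have a diagonal entry equal to one, so constant positive semidefinite matrices are generated as well.

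The following result for centered bounds is the core of the paper.

**Lemma 5.** For arbitrary matrices $\tilde L_j,\tilde H_j$, let
$$\mathcal Q_j(\Delta)=\begin{bmatrix}I&\tilde L_j\Delta\tilde H_j\\ *&I\end{bmatrix},\qquad\mathcal B=\{\Delta\mid\|\tilde L_j\Delta\tilde H_j\|\le1,\ j=1,\dots,r\}.$$
Suppose that either

- $r=2$ and $\kappa=\pi/\sqrt2$, or
- $\tilde L_1=\dots=\tilde L_r$ and $\kappa=5\sqrt{\ln(2r)}$.

Then every function $\mathcal G(\Delta)=F_0+\operatorname{He}(E\Delta J)$ that is positive definite on $\kappa\mathcal B$ is generated by $\mathcal Q_1,\dots,\mathcal Q_r$.

*Proof.* **Step 1: Regularization.** Replacing the weights by $\begin{bmatrix}\tilde L_j\\\varepsilon I\end{bmatrix}$ and $[\tilde H_j\ \ \varepsilon I]$ shrinks $\mathcal B$ and preserves the hypotheses. Suppose the claim holds for these weights. Evaluating (5) at $\Delta=0$ gives $\sum_j\operatorname{tr}\Pi_j=\operatorname{tr}F_0$, so the $\Pi_j$ converge along a sequence $\varepsilon\to0$. The limiting generators are permutations of $\operatorname{diag}(\mathcal Q_j,I)$, which proves the original claim.

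We may thus assume that $\Gamma_j=(\tilde L_j^\top\tilde L_j)^{-1}$ exists and that $\Omega_j=\tilde H_j\tilde H_j^\top\succ0$. Then
$$\mathcal B=\{\Delta\mid\Delta\Omega_j\Delta^\top\preceq\Gamma_j\ \forall j\}$$
is compact.

**Step 2: Valid pairs.** Call a pair $(\Gamma,\Omega)$ of positive definite matrices *valid* if the mutually congruent functions
$$\begin{bmatrix}\Gamma&\Delta\\ *&\Omega^{-1}\end{bmatrix},\qquad\begin{bmatrix}\Gamma&\Delta\Omega\\ *&\Omega\end{bmatrix},\qquad\begin{bmatrix}\Gamma^{-1}&\Gamma^{-1}\Delta\\ *&\Omega^{-1}\end{bmatrix}\tag{6}$$
are generated by the $\mathcal Q_j$. The choice $T=\operatorname{diag}(\tilde L_j\Gamma_j,\tilde H_j^\top\Omega_j^{-1})$ shows that $(\Gamma_j,\Omega_j)$ is valid. By the second form in (6), valid pairs are closed under positive linear combinations. By the third, they are closed under the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$, taken in both components.

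Multiplying the first form by $[E\ \ J^\top]$ and its transpose shows that it suffices to find a valid pair with
$$F_0\succeq E\Gamma E^\top+J^\top\Omega^{-1}J.\tag{7}$$

**Step 3: Separation.** By the first form in (6), the matrices $F_0$ satisfying (7) for some valid pair form a convex set. This set is closed under adding positive semidefinite matrices. If our $F_0$ lies outside it, separation yields $0\neq\Xi\succeq0$ with
$$\operatorname{tr}(F_0\Xi)\le c:=\inf_{(\Gamma,\Omega)\text{ valid}}\mathbb E\,[y^\top\Gamma y+v^\top\Omega^{-1}v],$$
where $y=E^\top\xi$, $v=J\xi$, and $\xi$ is a centered Gaussian vector with covariance $\Xi$.

Define the random variable $h=\max_{\Delta\in\mathcal B}y^\top\Delta v$. Since $\mathcal B=-\mathcal B$, the hypothesis gives $\xi^\top F_0\xi>2\kappa h$ almost surely. We obtain a contradiction by proving
$$c\le2\kappa\,\mathbb Eh.\tag{8}$$
We use that centered jointly Gaussian scalars $g,g'$ with standard deviations $a,b$ and correlation $\varrho$ satisfy
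$$\mathbb E|gg'|=\tfrac2\pi ab\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi ab.\tag{9}$$

**Step 4: Proof of (8) for $r=2$.** After a substitution $\Delta\to T_1\Delta T_2$ with invertible $T_1,T_2$, we may assume
$$\Gamma_1=I,\quad\Omega_1=I,\quad\Gamma_2=\operatorname{diag}(\mu_i),\quad\Omega_2=\operatorname{diag}(\lambda_k).$$
Now $\mathcal B$ is invariant under sign changes of rows and columns. Fix $\varepsilon>0$, and set $a_i=\varepsilon+(\mathbb Ey_i^2)^{1/2}$ and $b_k=\varepsilon+(\mathbb Ev_k^2)^{1/2}$. For $s\ge0$, define
$$\mathcal T(s)=\Big\{p\ge0\ \Big|\ \sum_kp_k\le1,\ \sum_k\lambda_kp_k\le s\Big\}.$$
Choose vectors $(p_{ik})_k\in\mathcal T(\mu_i)$, one for each $i$, that maximize
$$\Psi=\sum_kb_k\sigma_k,\qquad\sigma_k=\Big(\sum_ia_i^2p_{ik}\Big)^{1/2}.$$
All $\sigma_k$ are positive at the maximum. Otherwise, a step of length $t$ towards a strictly positive feasible point would gain order $\sqrt t$ and lose at most order $t$. From this maximizer we construct both a valid pair and an element of $\mathcal B$.

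*The valid pair.* Let $\theta_k=b_k/\sigma_k$ and $\varphi(s)=\max_{p\in\mathcal T(s)}\theta^\top p$. Since $\partial\Psi/\partial p_{ik}=a_i^2\theta_k/2$, optimality gives $\varphi(\mu_i)=\sum_k\theta_kp_{ik}$. Moreover, $e_k\in\mathcal T(\lambda_k)$ gives $\varphi(\lambda_k)\ge\theta_k$. Consequently,
$$\sum_ia_i^2\varphi(\mu_i)=\Psi,\qquad\sum_k\frac{b_k^2}{\varphi(\lambda_k)}\le\Psi.\tag{10}$$
The function $\varphi$ is the least nondecreasing concave majorant of the points $(0,0)$ and $(\lambda_k,\theta_k)$. Hence $\varphi(s)=\sum_k\tau_k\min(s,\lambda_k)$ with $\tau_k\ge0$, not all zero. Put
$$f(s)=\sqrt2\sum_k\tau_k\frac{s\lambda_k}{s+\lambda_k}.$$
The pair $(\operatorname{diag}f(\mu_i),\operatorname{diag}f(\lambda_k))$ is a nonzero conic combination of the pairs $(\Gamma_2:\lambda_k\Gamma_1,\ \Omega_2:\lambda_k\Omega_1)$, so it is valid. From $\frac12\min(s,t)\le\frac{st}{s+t}\le\min(s,t)$ we get $\varphi/\sqrt2\le f\le\sqrt2\varphi$. Thus (10) yields $c\le2\sqrt2\,\Psi$.

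*The element of $\mathcal B$.* Let $\Delta^+_{ik}=a_ip_{ik}/\sigma_k\ge0$, so that $a^\top\Delta^+b=\Psi$. By the Cauchy–Schwarz inequality, every $x$ satisfies
$$\Big(\sum_ix_i\Delta^+_{ik}\Big)^2\le\sum_ip_{ik}x_i^2.$$
Summing over $k$ with weights $1$ and $\lambda_k$, respectively, proves $\Delta^+\Omega_j\Delta^{+\top}\preceq\Gamma_j$ for $j=1,2$. Hence $\Delta^+\in\mathcal B$, and sign invariance gives $h\ge\sum_{i,k}\Delta^+_{ik}|y_iv_k|$.

The coefficients are nonnegative, so (9) applies term by term:
$$\mathbb Eh\ge\tfrac2\pi(a-\varepsilon\mathbf 1)^\top\Delta^+(b-\varepsilon\mathbf 1)\ge\tfrac2\pi\Psi-O(\varepsilon),$$
where we used $\|\Delta^+\|\le1$. Letting $\varepsilon\to0$ gives $c\le\sqrt2\pi\,\mathbb Eh$, which is (8).

**Step 5: Proof of (8) for equal left weights.** We may assume $\Gamma_j=I$. Let $\Omega$ minimize $\psi=\mathbb E\,v^\top\Omega^{-1}v$ over the convex hull of the $\Omega_j$, and let $a^2=\mathbb E\|y\|^2$. The pairs $(tI,t\Omega)$ with $t>0$ are valid, so $c\le2a\sqrt\psi$. We may therefore assume $a,\psi>0$.

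Put $\theta=\Omega^{-1}v$, $q=v^\top\theta$ and $\chi=\max_j(\theta^\top\Omega_j\theta)^{1/2}$. Since $y\theta^\top/(\|y\|\chi)\in\mathcal B$ almost surely, we have $h\ge\|y\|q/\chi$.

Optimality of $\Omega$ gives $\mathbb E\,\theta^\top\Omega_j\theta\le\psi$. Thus $\theta^\top\Omega_j\theta/\psi$ is a nonnegative combination of squared standard Gaussians $g^2$ with total weight at most one. Since $\mathbb Ee^{g^2/4}=\sqrt2$, convexity gives $\mathbb E\exp(\chi^2/(4\psi))\le\sqrt2r$. Hence $\mathbb E\chi^2\le4\psi\ln(2r)$.

Next, $\|y\|\ge a^{-1}\sum_i(\mathbb Ey_i^2)^{1/2}|y_i|$, and likewise for $\sqrt q=\|\Omega^{-1/2}v\|$. So (9) gives $\mathbb E[\|y\|\sqrt q]\ge\frac2\pi a\sqrt\psi$. Two applications of the Cauchy–Schwarz inequality yield
$$\mathbb Eh\ge\frac{(\mathbb E[\|y\|\sqrt q])^2}{\mathbb E[\|y\|\chi]}\ge\frac{2a\sqrt\psi}{\pi^2\sqrt{\ln(2r)}}.$$
This proves (8), because $\pi^2<10$. ∎

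The Gaussian argument in Step 3 and the use of (9) follow the matrix cube theorems [11]. Step 5 is in the spirit of [12], [13]. The comparison of $\varphi$ with $f$, and the construction of $\Delta^+$, adapt ideas of Sedaev and Sparr from the interpolation of weighted $\ell_2$-spaces, see [16]–[18]. These ideas supply the entrywise nonnegative matrix $\Delta^+$, which lets the Gaussian argument work although the two bounds couple all entries of $\Delta$.

### C. Robust state-feedback for stability and performance

Let $\mathcal P_j(\Delta)=\begin{bmatrix}I&\Phi_j(\Delta)\\ *&I\end{bmatrix}$. The design problem is to find $\mathcal Y$, $M$, $\Pi_0\succ0$ and $\Pi_1,\dots,\Pi_r\succeq0$ such that
$$XM=\mathcal Y,\qquad\mathcal F(\Delta)=\Pi_0+\sum_{j=1}^r\sum_{a,b}\mathcal P_j(\Delta)_{ab}\,\Pi_j^{ab}\quad\text{for all }\Delta.\tag{11}$$
Comparing coefficients turns the identity into $1+m_w(n+m)$ linear matrix equations. Thus (11) is a semidefinite program of polynomial size. It does not depend on the choice of $W_0$.

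**Theorem 6.** Under Assumption 1, the following statements hold.

i) For every solution of (11), the pair $(UM\mathcal Y^{-1},\mathcal Y^{-1})$ is admissible for $\Sigma_1$.

ii) If $r=1$ and the data are informative at level $1$, then (11) is feasible.

iii) If $r=2$ and the data are informative at level
$$\rho_0+\frac{\pi}{\sqrt2}(1+\rho_0),$$
which is at most $1+\sqrt2\pi$, then (11) is feasible.

iv) If $L_1=\dots=L_r$ and the data are informative at level $\rho_0+5(1+\rho_0)\sqrt{\ln(2r)}$, then (11) is feasible.

v) Let $r$ be arbitrary and $\Theta_c\in\Sigma_1$. If some pair is admissible for
$$\{\Theta_c\pm(n+m_w)(\Theta-\Theta_c)\mid\Theta\in\Sigma_1\},$$
then (11) is feasible. In particular, informativity at level $1+2(n+m_w)$ suffices.

*Proof.* **Proof of i):** On $\mathcal D_1$, all $\mathcal P_j$ are positive semidefinite. Hence (11) implies (3) with $\rho=1$.

For the other parts, we take $\mathcal Y,M$ from the assumed admissible pair and show that $\mathcal F-\Pi_0$ is generated by the $\mathcal P_j$ for some $\Pi_0\succ0$.

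**Proof of ii):** By (4), $\mathcal F\succ0$ on $\mathcal D_\sigma$ for some $\sigma>1$. Since $\mathcal F$ is constant along $\mathcal N$, the equation $L_1\Delta ZH_1=0$ implies $E\Delta J=0$. Taking $\Delta$ of rank one gives
$$\ker L_1\subseteq\ker E,\qquad\ker(ZH_1)^\top\subseteq\ker J^\top.\tag{12}$$
In suitable orthonormal bases,
$$\Phi_1(\Delta)=\begin{bmatrix}\Phi_{11}+L\Delta H&\Phi_{12}\\\Phi_{21}&\Phi_{22}\end{bmatrix},$$
where $L$ has full row rank, $H$ has full column rank, and the constant blocks may be empty. Since $\mathcal D_1\neq\emptyset$, we have $\|\Phi_{22}\|\le1$.

A constant congruence eliminates the block $\begin{bmatrix}\sigma I&\Phi_{22}\\ *&\sigma I\end{bmatrix}\succ0$ from $\mathcal P_1+(\sigma-1)I$. The Schur complement has the form $\begin{bmatrix}P_1&P_0+L\Delta H\\ *&P_2\end{bmatrix}$. It is generated, positive semidefinite exactly on $\mathcal D_\sigma$, and positive definite on $\mathcal D_1$. Therefore the affine map
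$$\Upsilon(\Delta)=P_1^{-1/2}(P_0+L\Delta H)P_2^{-1/2}$$
is well defined and onto, $\mathcal D_\sigma=\{\Delta\mid\|\Upsilon\|\le1\}$, and $\begin{bmatrix}I&\Upsilon\\ *&I\end{bmatrix}$ is generated.

By (12), $\mathcal F=F_c+\operatorname{He}(\tilde E\Upsilon\tilde J)$ with constant $F_c,\tilde E,\tilde J$. Petersen's lemma [5] states that this is positive definite for all $\|\Upsilon\|\le1$ if and only if
$$\Pi_0:=F_c-\lambda\tilde E\tilde E^\top-\lambda^{-1}\tilde J^\top\tilde J\succ0$$
for some $\lambda>0$. Then $\mathcal F-\Pi_0=T^\top\begin{bmatrix}I&\Upsilon\\ *&I\end{bmatrix}T$ with $T^\top=[\lambda^{1/2}\tilde E\ \ \lambda^{-1/2}\tilde J^\top]$.

**Proof of iii) and iv):** Choose $W_0\in\mathcal W_{\rho_0}$, so that $\|\Phi_j(0)\|\le\rho_0$. In Lemma 5, take $\tilde L_j=L_j/(1+\rho_0)$ and $\tilde H_j=ZH_j$. The triangle inequality gives $\kappa\mathcal B\subseteq\mathcal D_{\rho_0+\kappa(1+\rho_0)}$. By (4) and Lemma 5, $\mathcal F-\varepsilon I$ is generated by the $\mathcal Q_j$ for some $\varepsilon>0$. These are in turn generated by the $\mathcal P_j$, since
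$$(1+\rho_0)\mathcal Q_j(\Delta)=\mathcal P_j(\Delta)+\begin{bmatrix}\rho_0I&-\Phi_j(0)\\ *&\rho_0I\end{bmatrix}$$
and the last matrix is positive semidefinite.

**Proof of v):** Let $k=n+m_w$. The displayed set contains $\Sigma_1$ by convexity, and it lies in $\Sigma_{1+2k}$ by the triangle inequality. Let $W_0$ be the noise matrix of $\Theta_c$. Then $\mathcal F(\pm k\Delta)\succ0$ for $\Delta\in\mathcal D_1$, and $F_0=\mathcal F(0)\succ0$. Since $[E\ \ J^\top]$ has rank $k$,
$$F_0^{-1/2}\mathcal F(\Delta)F_0^{-1/2}=I+O\,g(\Delta)\,O^\top,$$
where $O$ has $k$ orthonormal columns and $g$ is linear and symmetric, with $\|g\|<1/k$ on $\mathcal D_1$.

By (4), there are $\varepsilon>0$ and $0<\alpha<1/k$ such that all scalar functions $\alpha\pm g_{ab}$ are positive on $\mathcal D_{1+\varepsilon}$. The LMIs $\mathcal P_j+\varepsilon I\succeq0$ describing this set are strictly feasible. By semidefinite duality, each $\alpha\pm g_{ab}$ equals a nonnegative constant plus $\sum_j\operatorname{tr}(\Xi_j(\mathcal P_j+\varepsilon I))$ with $\Xi_j\succeq0$, and is thus generated. So is
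$$k\alpha I+g=\sum_a(\alpha+g_{aa})e_ae_a^\top+\frac12\sum_{a<b}\sum_{\pm}(\alpha\pm g_{ab})(e_a\pm e_b)(e_a\pm e_b)^\top.$$
Since $I-OO^\top\succeq0$, the choice $\Pi_0=(1-k\alpha)F_0$ completes the proof. ∎

Part ii) recovers the known exactness for one bound. Part iii) is the main result. Its factor does not depend on the dimensions, the data length, the weights or the centers of the bounds, and it needs neither persistence of excitation nor a Slater condition. Part v) is a dimension-dependent estimate of the kind known for spectrahedral inclusion [19].

**Remark 7.** For two bounds, a much smaller LMI usually suffices. Suppose that $L_1,L_2$ have full column rank and $ZH_1,ZH_2$ have full row rank. Take $W_0,\Gamma_j,\Omega_j$ as in the proof of iii), let $\lambda_k$ be the eigenvalues of $\Omega_1^{-1}\Omega_2$, and put
$$\Gamma(\tau)=\sum_{k=1}^{n+m}\tau_k(\Gamma_2:\lambda_k\Gamma_1),\qquad\Omega(\tau)=\sum_{k=1}^{n+m}\tau_k(\Omega_2:\lambda_k\Omega_1).$$
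Step 4 uses only these pairs. Step 3 also applies to this family, because matrix inversion is convex. Hence i) and iii) remain true if (11) is replaced by
$$XM=\mathcal Y,\qquad\tau\ge0,\qquad\begin{bmatrix}\mathcal F(0)-E\Gamma(\tau)E^\top&J^\top\\J&\Omega(\tau)\end{bmatrix}\succ0,$$
which involves only $n+m$ scalar multipliers.

**Remark 8.** Consider bounds $\|L_j(W-W_j)H_j\|\le1$. The usual scalar-multiplier designs replace them by one of the inequalities
$$\begin{aligned}\sum_j\tau_j\big[(W-W_j)H_jH_j^\top(W-W_j)^\top-(L_j^\top L_j)^{-1}\big]&\preceq0,\\\sum_j\tau_j\big[(W-W_j)^\top L_j^\top L_j(W-W_j)-(H_jH_j^\top)^{-1}\big]&\preceq0,\end{aligned}\tag{13}$$
where $0\neq\tau\ge0$ and the inverses are assumed to exist. The first form is that of [6], [7], and the second combines QMIs written as in [2]. By a Schur complement, each is a single bound of the type (1) whose LMI is a sum of congruences of the $\mathcal P_j$. By ii) and transitivity, (11) is feasible whenever an admissible pair exists for the systems consistent with one of these inequalities. Section IV shows that the converse fails.

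**Remark 9.** If $Z$ has full row rank, consistent systems satisfy $[A\ B]=(X_+-B_wW)Z^\dagger$, where $Z^\dagger$ is a right inverse. Partial model knowledge $\|L[A\ B]H-V\|\le1$ is then one more bound of the type (1). Thus iii) covers one noise bound combined with one prior bound, where the level scales both.

### D. Limits of tractable design

A test that is sufficient at level $1$ and necessary at level $\rho$ distinguishes between the following cases:

- **(Y)** The data are informative for stabilization at level $\rho$.
- **(N)** The set $\Sigma_1$ contains a system that is not stabilizable.

We rely on two known hardness results.

- **(H1)** For rational $\Theta\succeq0$, it is NP-hard to approximate $\max_{\sigma\in\{\pm1\}^\ell}\sigma^\top\Theta\sigma$ within any constant factor below $\pi/2$. This is the squared form of [20, Theorem 1.3].
- **(H2)** For every $\zeta>0$ there is a $k$ for which the following Label Cover problem is NP-hard [21], [22]. Each edge $e=(p,q)$ of a bipartite graph carries a map $\pi_e$ of $\{1,\dots,k\}$ into itself. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $p$ to that of $q$. The task is to distinguish instances where all edges can be satisfied from those where at most a fraction $\zeta$ can.

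**Theorem 10.** Fix a rational $\rho\ge1$. Suppose that $r=2$ and $\rho<\pi/2$, or that $r\geq3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes (Y) from (N). This holds already for rational instances with $m=1$, $B_w=I$, invertible $Z$, $V_j=0$ and $\rho_0=0$.

*Proof.* Since bounds can be repeated, it suffices to treat $r=2$ and $r=3$.

**Step 1: An auxiliary problem.** We construct matrices $F_1,F_2$ with rational product $F_2F_1\in\mathbb R^{n\times n}$, and a rational subspace $\mathcal S\subseteq\mathbb R^n$. Let
$$\nu=\max\{\|F_1\operatorname{diag}(s)F_2\|\mid s\in\mathcal S,\ \|s\|_\infty\le1\}.\tag{14}$$
In both constructions, $\nu$ is an eigenvalue of $F_1\operatorname{diag}(s)F_2$ for some feasible $s$. Moreover, for a fixed rational $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $\nu\le(1-\varepsilon)/\rho$ from $\nu\ge1+\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

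For $r=2$, take $n=\ell^2$ and $\mathcal S=\mathbb R^n$. Let column $(i,k)$ of $F_1$ be $\Theta^{1/2}e_i$, and let row $(i,k)$ of $F_2$ be $e_k^\top\Theta^{1/2}$. Then $F_1\operatorname{diag}(s)F_2=\Theta^{1/2}[s_{ik}]\Theta^{1/2}$. Its norm is at most
$$\max_{\|x\|=1}\|\Theta^{1/2}x\|_1^2=\max_\sigma\sigma^\top\Theta\sigma.$$
For a maximizing $\sigma$, the choice $[s_{ik}]=\sigma\sigma^\top$ attains this value as an eigenvalue. Choose $\varepsilon$ with $\rho(1+\varepsilon)/(1-\varepsilon)<\pi/2$. A distinguishing algorithm, applied to a fine geometric grid of multiples of $\Theta$, would solve (H1).

For $r=3$, we use the inapproximability of norm maximization over polytopes, compare [23], and include a short reduction. Given an instance of (H2), consider vectors $y_p\in\mathbb R^k$, one per vertex, with
$$\|y_p\|_1\le1,\qquad y_q(b)=\sum_{a:\,\pi_e(a)=b}y_p(a)\quad\text{for all }e=(p,q)\text{ and all }b.$$
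If all edges can be satisfied, unit vectors make the average of $\|y_q\|^2$ over the edges $(p,q)$ equal to one. Conversely, label the vertices independently, giving $p$ the label $a$ with probability at least $|y_p(a)|$. Then $e$ is satisfied with probability at least
$$\sum_b|y_q(b)|\sum_{a:\,\pi_e(a)=b}|y_p(a)|\ge\|y_q\|^2.$$
So the average is at most $\zeta$ in the second case of (H2).

In the coordinates $s'_{p,\sigma}=\sigma^\top y_p$, $\sigma\in\{\pm1\}^k$, the feasible set is the intersection of the unit cube with a rational subspace. The sum of $\|y_q\|^2$ over the edges equals $\|Fs'\|^2$ for a rational matrix $F$. Take two independent copies, $s=(s',s'')$, and write
$$F_1\operatorname{diag}(s)F_2=\begin{bmatrix}0&(Fs'')^\top\\Fs'&0\end{bmatrix}.$$
This is possible with rational $F_1,F_2$, since each coordinate has a coefficient of rank at most one. Then $\nu=\max\|Fs'\|$, and $\nu$ is an eigenvalue when $s''=s'$ is a maximizer. A small $\zeta$ and a rational rescaling give the required gap.

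**Step 2: The data and the bounds.** Let $\beta\ge\max\{\rho,\|F_1\|,\|F_2\|\}$ be an integer of polynomial bit length. Choose a rational $\eta$ of polynomial bit length with
$$0<\eta<\min\Big\{\frac{\varepsilon^2}{56n^2\beta^6},\ \frac{\varepsilon^n}{2(4\beta^2)^{n-1}}\Big\}\tag{15}$$
such that $T=F_2F_1+\eta I$ is invertible. One of any $n+1$ candidates works.

Let $A_0=\eta S_n$, $N=n+1$, $x_k=A_0^ke_1$, $u_k=0$ for $k<n$, and $u_n=1$. Then $Z$ is invertible and $X_+=[A_0\ \ 0]Z$. Let $\Lambda=\operatorname{diag}(\eta,\dots,\eta^n)$, and let $P_\perp$ be the orthogonal projector with kernel $\mathcal S$. Set $V_j=0$ and $H_j=Z^{-1}\operatorname{diag}(T^{-1}H_j',1)$, where
$$(L_1,H_1')=(\Lambda,\Lambda^{-1}),\quad(L_2,H_2')=(\Lambda^{-1},\Lambda),\quad(L_3,H_3')=(\eta^{-1}P_\perp,\mathbf 1).$$
For $r=2$ we have $P_\perp=0$, and the third bound is omitted. With $\Upsilon=(A-A_0)T^{-1}$, we obtain
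$$\Sigma_\rho=\{[A\ B]\mid\|L_j[\Upsilon H_j'\ \ B]\|\le\rho\ \forall j\}.$$

**Step 3: $\nu\le(1-\varepsilon)/\rho$ implies (Y).** Let $[A\ B]\in\Sigma_\rho$, and let $d$ be the diagonal of $\Upsilon$. The first two bounds give $\|d\|_\infty\le\rho$ and $|\Upsilon_{ik}|\le\rho\eta$ for $i\ne k$. The third then gives $\|P_\perp d\|\le2n^2\rho\eta$. Hence
$$s=\frac{d-P_\perp d}{\rho(1+2n^2\eta)}$$
is feasible in (14), and $\|\Upsilon-\rho\operatorname{diag}(s)\|\le5n^2\rho\eta$. Since $A=\eta S_n+\Upsilon T$ and $\|\Upsilon\|\le n\rho$,
$$\|A-\rho\operatorname{diag}(s)F_2F_1\|\le7n^2\beta^3\eta.$$
Define $|x|^2=\|F_1x\|^2+\omega^2\|x\|^2$ with $\omega=\varepsilon/(2\beta^2)$. Then $\omega\|x\|\le|x|\le2\beta\|x\|$, and
$$|\rho\operatorname{diag}(s)F_2F_1x|\le(\rho\nu+\omega\beta^2)\|F_1x\|\le(1-\varepsilon/2)|x|.$$
It follows that $|Ax|\le(1-\varepsilon/2+28n^2\beta^6\eta/\varepsilon)|x|$. By (15), this factor is below one. Thus $K=0$ and the Lyapunov function $|x|^2$ are admissible for $\Sigma_\rho$.

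**Step 4: $\nu\ge1+\varepsilon$ implies (N).** Choose a feasible $s$ for which $\nu$ is an eigenvalue of $F_1\operatorname{diag}(s)F_2$, and hence of $\operatorname{diag}(s)F_2F_1$. For $A=A_0+\operatorname{diag}(s)T$ we have $[A\ \ 0]\in\Sigma_1$ and $\|A-\operatorname{diag}(s)F_2F_1\|\le2\eta$. So the smallest singular value of $\nu I-A$ is at most $2\eta$, and the others are at most $4\beta^2$. By (15), $|\det(\nu I-A)|<\varepsilon^n$. Therefore $A$ has an eigenvalue within $\varepsilon$ of $\nu$, and $(A,0)$ is not stabilizable. ∎

Theorems 6 and 10 locate the threshold for dimension-independent guarantees between two and three bounds. For two bounds and zero residual, the factor $\pi/\sqrt2$ is within $\sqrt2$ of the best that any polynomial-time method can achieve, unless $\mathrm P=\mathrm{NP}$.

## IV. Example

We compare (11) with the combinations (13) on an unstable system for which all computations can be done by hand. Let
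$$A_{tr}=\operatorname{diag}(\tfrac12S_3,\,2),\qquad B_{tr}=e_4,\qquad B_w=I_4.$$
Starting from $x_0=e_1$, apply the inputs $0,0,0,1,0$ with zero noise. The resulting $Z\in\mathbb R^{5\times5}$ is invertible. For $0<\bar w\le1/45$, let $t=6/\bar w$ and $\Lambda=\operatorname{diag}(t,1,t^{-1},1)$. Suppose that the designer knows the two bounds
$$\|\Lambda^{\pm1}\hat WZ^{-1}\operatorname{diag}(\Lambda^{\mp1},1)\|\le\bar w.$$

Each entry of $WZ^{-1}=[A_{tr}-A\ \ \ B_{tr}-B]$ carries reciprocal weights in the two bounds. At level $\rho$, its modulus is therefore at most $\rho\bar w$. For $K=-2e_4^\top$, this gives
$$\|A+BK\|\le\tfrac12+\sqrt{20}\sqrt5\,\rho\bar w=\tfrac12+10\rho\bar w.$$
So the data are informative for stabilization at every level below $1/(20\bar w)$. This number exceeds $\pi/\sqrt2$, and $\rho_0=0$. By Theorem 6, problem (11) is feasible and yields a stabilizing gain.

Now consider (13). For $B=B_{tr}$ and $A=A_{tr}+\delta$, its two forms reduce to
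$$\delta\Omega\delta^\top\preceq\bar w^2\Omega\qquad\text{and}\qquad\delta^\top\Omega\delta\preceq\bar w^2\Omega,$$
where $\Omega$ is a nonzero conic combination of $\Lambda^2$ and $\Lambda^{-2}$. Since $\Omega_{11}+\Omega_{33}\ge t^2\Omega_{22}$, some $i\in\{1,3\}$ satisfies $\bar w^2\Omega_{ii}\ge18\,\Omega_{22}$. Hence the first form allows $\delta=4e_ie_2^\top$, and the second allows its transpose.

In either case, the upper $3\times3$ block of $A$ has characteristic polynomial $\lambda^3-\frac98$ or $\lambda^3-2\lambda-\frac18$. Both have a root above one, and the input does not act on this block. Thus every design based on (13) fails, for every choice of multipliers. As $\bar w\to0$, the data are informative at arbitrarily large levels, so these designs admit no finite factor even for $n=4$.

## V. Conclusion

We extended the state-feedback design of [2] to several simultaneous noise bounds and quantified its conservatism relative to the best design with a common quadratic Lyapunov function. For two bounds, the loss in noise level is at most $1+\sqrt2\pi$, whereas adding the bounds with scalar multipliers can lose an arbitrarily large factor. For three bounds, no polynomial-time method has a constant loss unless $\mathrm P=\mathrm{NP}$. The optimal constant for two bounds remains open, and our converse statements do not address the conservatism of the common Lyapunov function itself.
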